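# Stability of Unshifted Real-Time Methods for Input-Affine NMPC without Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time methods for nonlinear model predictive control follow stationary points of nonconvex programs, whereas the usual Lyapunov argument concerns global minimizers. We show that the distinction is immaterial for input-affine systems with quadratic input cost and convex input constraints, integrated exactly on a sufficiently fine grid. Under a terminal decrease condition, every stationary point in a sublevel set of the cost satisfies a Lyapunov inequality. Up to the boundary level, the condition is also necessary for this inequality. As a consequence, one sufficiently damped multiple shooting SQP step per sample, without shifting, makes the system-optimizer dynamics exponentially stable on an entire sublevel set of a merit function, for every sampling time up to the grid size. Uniqueness, second order conditions and initialization near a solution are not required. Counterexamples show that neither the fine grid nor the affine structure can simply be dropped.

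## 1. Introduction

In nonlinear model predictive control (NMPC), the input is computed from a nonconvex program that depends on the measured state. When sampling is fast, there is no time to solve this program, and its solution is spread over consecutive sampling instants. The best known method of this kind is the real-time iteration (RTI) of Diehl et al. (2002), which takes one step of sequential quadratic programming (SQP) per sample. The sampling time is often shorter than the shooting intervals, and the previous iterate is then commonly reused without shifting.

Attractivity of the unshifted RTI was proved by Diehl et al. (2007). Zanelli et al. (2019, 2021) obtained asymptotic stability for Q-linearly convergent optimizers and short sampling times, and Liao-McPherson et al. (2020) treated sufficiently many iterations per sample. Recent extensions use contraction theory (Chen et al., 2025) and timescale separation (Di Gregorio et al., 2026). In these works, the optimizer converges to one regular solution map, whose stabilizing property is assumed or derived from optimality. In particular, Zanelli et al. (2019) postulate a unique solution, a Lyapunov decrease for all short sampling times and a second order growth bound. Zanelli et al. (2021, Section 2.2) point out that the standard justification of the decrease requires the tracked solution to be globally optimal.

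Two lines of research avoid global optimality. Suboptimal NMPC (Scokaert et al., 1999; DeHaan and Guay, 2007; Pannocchia et al., 2011) gets the decrease from advancing the previous input trajectory in time, a mechanism that unshifted methods lack. Westenbroek et al. (2021) solve every problem to approximate stationarity. They need no terminal decrease condition, but require convex costs, a matching condition and a long horizon.

This paper asks what happens to the cost when an unshifted method follows a stationary point that is *not* a global minimizer, or when the branch it follows ceases to exist. We consider input-affine systems with quadratic input cost, convex input constraints and exact integration, and obtain the following answers.

- On fine grids and under a terminal decrease condition, the cost decreases at every stationary point of a sublevel set, including saddles and degenerate points. A converse holds as well (Theorem 11). The Lyapunov and growth assumptions of Zanelli et al. (2019) therefore do not rest on optimality (Corollary 12).
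- No branch needs to be tracked. Under the same conditions, a descent property of the optimizer gives exponential convergence on an entire sublevel set for short sampling times (Theorem 13). For a damped multiple shooting RTI on a fine grid, every sampling time up to the grid size is admissible (Corollary 14).
- If the grid is too coarse for the cost, faster sampling can destabilize even an exactly solved convex problem (Proposition 15). Without the affine structure, the closed loop can stall on every grid (Section 5.3).

To our knowledge, Corollary 14 is the first exponential stability result for an unshifted RTI on nonconvex problems that requires neither a regular solution nor an initial guess close to one. Our starting point is classical. The Hamiltonian is constant along extremals (Pontryagin et al., 1962), and it measures the sensitivity of the cost to the horizon. Monotonicity in the horizon underlies the analysis of optimal receding horizon control (Mayne and Michalska, 1990; Jadbabaie et al., 2001). We prove a perturbed form of this conservation law for arbitrary iterates, uniformly in the grid.

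### 1.1 Notation

Euclidean and spectral norms are written $\|\cdot\|$. On the horizon $[0,T_f]$, we use the $L^2$ inner product $\langle\cdot,\cdot\rangle$, its norm $\|\cdot\|_2$, and the supremum norm $\|\cdot\|_\infty$. The grid is $t_i=ih$ with $h=T_f/N$. A sequence $\mathbf u=(u_0,\dots,u_{N-1})$ is identified with the step function equal to $u_i$ on $[t_i,t_{i+1})$. The projection onto the input set $U$ is $\Pi$, and it acts on sequences entrywise.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the data in Assumptions 1 and 4. They do not depend on $N$ or on the sampling time.

## 2. Independent System and Optimizer Dynamics

We study the optimal control problem

$$
\min_{s(\cdot),u(\cdot)}\ \int_0^{T_f} l(s,u)\,dt+m(s(T_f))
\quad\text{s.t.}\quad s(0)=x,\quad \dot s=\phi(s,u),\quad u(t)\in U, \tag{1}
$$

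where

$$
\phi(x,u)=\phi_0(x)+G(x)u,\qquad l(x,u)=q(x)+\tfrac12\|u\|^2 .
$$

Any constant positive definite input weight takes this form after a change of input coordinates.

**Assumption 1 (Problem Data).** The set $U\subseteq\mathbb R^{n_u}$ is closed and convex, with $0\in U$. The functions $\phi_0,G,q,m$ are $C^2$, and $\phi_0,G$ have bounded first derivatives. Moreover, $\phi_0(0)=0$, $q(0)=m(0)=0$, $q\ge0$, and $m(x)\ge\underline m\|x\|^2$ for some $\underline m>0$.

The equality constrained case $U=\mathbb R^{n_u}$ is included, and neither $q$ nor $m$ has to be convex.

Let $\psi(t;x,u)$ be the state reached from $x$ under the constant input $u$, and let $\ell(t;x,u):=\int_0^t l(\psi(t';x,u),u)\,dt'$. Multiple shooting gives

$$
P(x):\qquad
\begin{aligned}
\min_{\mathbf s,\ \mathbf u\in U^N}\quad& f(\mathbf s,\mathbf u):=\sum_{i=0}^{N-1}\ell(h;s_i,u_i)+m(s_N)\\
\text{s.t.}\quad& g_0:=x-s_0=0,\\
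&g_{i+1}:=\psi(h;s_i,u_i)-s_{i+1}=0,\quad 0\le i<N .
\end{aligned}
$$

Let $J(x,\mathbf u)$ be the cost in (1) of the input $\mathbf u$. Eliminating $\mathbf s$ turns $P(x)$ into the minimization of $J(x,\cdot)$ over $U^N$ and preserves its stationary points.

To describe these points, put $y=(s,\lambda)$ and

$$
H(y,u):=l(s,u)+\lambda^\top\phi(s,u),\qquad F(y,u):=(\nabla_\lambda H,-\nabla_sH),
$$

$$
w(y):=-G(s)^\top\lambda,\qquad v(y):=\Pi(w(y)).
$$

Every $x$ and every square integrable input $u(\cdot)$ determine a state and adjoint trajectory through

$$
\dot y=F(y,u),\qquad s(0)=x,\qquad\lambda(T_f)=\nabla m(s(T_f)). \tag{2}
$$

We write $w(t),v(t)$ for the values along this trajectory, and $w_i$ for the mean of $w(t)$ over $[t_i,t_{i+1}]$. The adjoint formula gives $\nabla_xJ=\lambda(0)$ and, with respect to $\langle\cdot,\cdot\rangle$, $\nabla_{\mathbf u}J=\mathbf u-\mathbf w$. Define

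$$
\mathbf r:=\mathbf u-\Pi(\mathbf w),\qquad E^2:=\|\mathbf r\|_2^2+\|r_0\|^2,\qquad \nu:=\|x\|+\|\mathbf u\|_2 .
$$

Then $\mathbf u$ is stationary if and only if $E=0$. The residual $E$ will replace the distance to a solution.

For $y,y'$ in a fixed bounded set and arbitrary $u,u'$, Assumption 1 gives

$$
\begin{gathered}
\|F(y,u)\|=\|\nabla_yH(y,u)\|\le C(\|y\|+\|u\|),\\
\|F(y,u)-F(y',u')\|\le C(1+\|u\|)\|y-y'\|+C\|u-u'\| .
\end{gathered} \tag{3}
$$

**Lemma 2 (Uniform Bounds).** Let Assumption 1 hold and fix $\bar V>0$. On each bounded subset of $\mathbb R^{n_x}\times L^2$, the solutions of (2) satisfy, with $C$ depending on the subset,

$$
\|y-y'\|_\infty+\|w-w'\|_\infty\le C(\|x-x'\|+\|u-u'\|_2). \tag{4}
$$

Moreover, there are $a_1,a_2>0$, independent of $N$, such that $J(x,\mathbf u)\le2\bar V$ implies

$$
a_1\nu^2\le J\le a_2\nu^2,\qquad \|y\|_\infty+\|\dot y\|_2+\|\dot w\|_2\le C\nu . \tag{5}
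$$

*Proof.* The map $\phi(\cdot,u(t))$ has the global Lipschitz constant $C(1+\|u(t)\|)$, whose integral is bounded when $\|u\|_2$ is. Also $\|\phi(0,u)\|\le C\|u\|$. Gronwall's inequality in both time directions gives

$$
\|s\|_\infty\le C\big(\min\{\|x\|,\|s(T_f)\|\}+\|u\|_2\big), \tag{6}
$$

where $C$ depends only on the bound for $\|u\|_2$. The adjoint equation is linear in $\lambda$, so $\lambda$ is bounded too. Estimate (4) follows from (3) by Gronwall's inequality, applied forward to $s$ and then backward to $\lambda$.

Since $J\ge\frac12\|\mathbf u\|_2^2+\underline m\|s(T_f)\|^2$, (6) gives the lower bound on $J$. The upper bound holds because $q,m$ and their gradients vanish at zero. Finally, $(x',u')=(0,0)$ produces $y'=0$, so (4) and (3) give the remaining bounds. ∎

In particular, on bounded sets, $\nabla J$ is Lipschitz and $E$ is Lipschitz in $x$, uniformly in $N$.

### 2.1 System Dynamics

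The first input is applied for a sampling time $T\in(0,h]$, so that $x_+=\psi(T;x,u_0)$. Instead of assuming that some solution of $P(x)$ stabilizes this system, we impose a condition on the terminal cost.

**Definition 3 (Extremals).** An *extremal* is a solution of $\dot y=F(y,v(y))$ on $[0,T_f]$ with $\lambda(T_f)=\nabla m(s(T_f))$ and arbitrary $s(0)$. Its cost is the cost in (1) of the input $v(\cdot)$. We denote by $\Omega_{\bar V}$ the set of end points $s(T_f)$ of extremals with cost at most $\bar V$.

**Assumption 4 (Terminal Decrease).** There are $\bar V,\varepsilon>0$ such that

$$
\Lambda(x):=\min_{u\in U}\big\{l(x,u)+\nabla m(x)^\top\phi(x,u)\big\}\le-\varepsilon\|x\|^2
\qquad\text{for all }x\in\Omega_{\bar V}.
$$

**Remark 5.** Since $\Omega_{\bar V}\subseteq\{m\le\bar V\}$, the assumption can be verified without computing extremals. Suppose that $q$ has a positive definite quadratic lower bound, and that a terminal cost $m_0$ satisfies the usual nonstrict decrease condition on $\{m_0\le b\}$. Then $m=\beta m_0$ satisfies Assumption 4 with $\bar V=\beta b$ for every $\beta>1$. Any given pair $(x,\mathbf u)$ with $m_0(s(T_f))<b$ has $J<\bar V$ once $\beta$ is large. Such weighting is standard for exact NMPC (Limon et al., 2006).

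### 2.2 Optimizer Dynamics

The optimizer has a state $z$ that contains a sequence $\mathbf u\in U^N$ and possibly other variables. One iteration on $P(x)$ maps $z$ to $\varphi(x,z)$. We replace contraction towards a solution by descent of a merit function.

**Assumption 6 (Descent).** There are a function $e(x,z)\ge0$ and constants $\sigma\in(0,1]$, $L\ge1$ such that $W(x,z):=J(x,\mathbf u)+e(x,z)^2$ satisfies

$$
W(x,\varphi(x,z))\le W(x,z)-\sigma\big(E(x,\mathbf u)^2+e(x,z)^2\big) \tag{7}
$$

whenever $W(x,z)\le2\bar V$. Moreover, $|e(x',z)-e(x,z)|\le L\|x'-x\|$ whenever $W(x,z)\le\bar V$ and $\|x'-x\|\le1$.

For example, suppose that a single shooting method decreases $J$ by at least $c_0\|\mathbf r\|_2^2$ on $\{J\le2\bar V\}$. Since $h\|r_0\|^2\le\|\mathbf r\|_2^2$, it satisfies Assumption 6 with $e=0$ and $\sigma=\min\{1,c_0h/(1+h)\}$. This covers the projected gradient step $\mathbf u-\alpha\mathbf r$ for small $\alpha>0$, because $\langle\mathbf u-\mathbf w,\mathbf r\rangle\ge\|\mathbf r\|_2^2$. The next method works with infeasible shooting nodes, and its constants do not depend on the grid.

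**Definition 7 (Damped RTI).** Let $z=(\mathbf s,\mathbf u)$, and let $A_i,B_i$ be the Jacobians of $\psi(h;\cdot,\cdot)$ at $(s_i,u_i)$. Choose matrices $Q_i\succeq0$, possibly depending on $(x,z)$, with $\sum_{i=0}^N\|Q_i\|\le\bar Q$ for a fixed $\bar Q$. Let $(\mathbf p,\mathbf d)$ solve

$$
\begin{aligned}
\min_{\mathbf p,\mathbf d}\quad& f'(z)(\mathbf p,\mathbf d)+\tfrac12\|\mathbf d\|_2^2+\tfrac12\sum_{i=0}^Np_i^\top Q_ip_i\\
\text{s.t.}\quad& p_0=g_0,\qquad p_{i+1}=A_ip_i+B_id_i+g_{i+1},\qquad u_i+d_i\in U .
\end{aligned} \tag{8}
$$

For a fixed $\alpha\in(0,1]$, set $\varphi(x,z):=z+\alpha(\mathbf p,\mathbf d)$.

After elimination of $\mathbf p$, problem (8) is feasible and strongly convex, so the step is well defined. For convex quadratic $q$ and $m$, the Gauss–Newton type choice $Q_i=h\nabla^2q$ for $i<N$ and $Q_N=\nabla^2m$ is admissible.

**Proposition 8.** Let Assumption 1 hold and fix $\bar V,\bar Q$. There are $\rho,\theta,\alpha_0>0$ such that, for all $N$ and $0<\alpha\le\alpha_0$, the damped RTI satisfies Assumption 6 with

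$$
e^2=\rho\gamma^2+\theta\|r_0\|^2,\qquad\gamma:=\sum_{i=0}^N\|g_i\|,
$$

with $\sigma=c\alpha$, and with $L$ independent of $N$ and $\alpha$.

*Proof.* Constants may depend on $\bar Q$. We will take $\rho\ge1$, so that $W\le2\bar V$ bounds $\nu$ and $\gamma$ independently of $\rho,\theta,\alpha$. Put $\delta^2:=\gamma^2+\|\mathbf d\|_2^2$.

*Step 1: condensing.* Let $\tilde s$ be the broken trajectory that restarts at $s_i$ at each $t_i$, $0\le i\le N$. It solves the state equation up to jumps of total size $\gamma$. Hence

$$
\|\tilde s-s\|_\infty\le C\gamma . \tag{9}
$$

The variational equations give $\|A_i\|\le\exp(Ch(1+\|u_i\|))$ and $\|B_i\|\le Ch$. All products of consecutive $A_i$ are therefore bounded. The equality constraints in (8) become $\mathbf p=\mathbf p^0+S\mathbf d$, with $\|p_i^0\|\le C\gamma$ and blocks $\|S_{ij}\|\le Ch$. In particular, $\|p_i\|\le C\delta$.

Let $\tilde\lambda$ be the continuous solution of the adjoint equation along $\tilde s$ with terminal value $\nabla m(s_N)$. Let $\tilde{\mathbf w}$ collect the interval means of $-G(\tilde s)^\top\tilde\lambda$. By (3), (9) and Gronwall's inequality, $\|\tilde{\mathbf w}-\mathbf w\|_\infty\le C\gamma$. The entries of $S\mathbf d$ are the nodal values of the solution of the variational equation along $\tilde s$. The adjoint formula thus gives $f'(z)(S\mathbf d,\mathbf d)=\langle\mathbf u-\tilde{\mathbf w},\mathbf d\rangle$, and the optimality condition of (8) reads

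$$
\mathbf u+\mathbf d=\Pi(\mathbf w+\boldsymbol\eta-K\mathbf d), \tag{10}
$$

where

$$
(K\mathbf d)_j=\frac1h\sum_iS_{ij}^\top Q_i(S\mathbf d)_i,\qquad
\eta_j=\tilde w_j-w_j-\frac1h\sum_iS_{ij}^\top Q_ip_i^0 .
$$

Here $\langle K\mathbf d,\mathbf d\rangle\ge0$, $\|K\mathbf d\|_\infty\le C\|\mathbf d\|_2$ and $\|\boldsymbol\eta\|_\infty\le C\gamma$. Nonexpansiveness of $\Pi$, and the variational inequality of (10) tested with $\mathbf u$, give respectively

$$
\|\mathbf d+\mathbf r\|_\infty\le C\delta,\qquad
\langle\mathbf u-\mathbf w,\mathbf d\rangle\le-\tfrac12\|\mathbf d\|_2^2+C\gamma^2 . \tag{11}
$$

The first inequality implies $\|\mathbf r\|_2\le C\delta$. The second implies $\delta\le C$.

*Step 2: effect of one iteration.* A prime marks values after the step, at the same $x$. By (11) and the Lipschitz continuity of $\nabla J$,

$$
J'\le J-\tfrac\alpha2\delta^2+C\alpha\gamma^2+C\alpha^2\delta^2 . \tag{12}
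$$

We have $r_0'=(1-\alpha)r_0+\alpha(d_0+r_0)+\Pi(w_0)-\Pi(w_0')$. Thus (4) and (11) give

$$
\|r_0'\|\le(1-\alpha)\|r_0\|+C\alpha\delta . \tag{13}
$$

To estimate the gaps, consider $\psi(t;s_i+\beta p_i,u_i+\beta d_i)$ for $t\le h$ and $\beta\in[0,1]$. These trajectories are uniformly bounded, and their first derivatives in $\beta$ are bounded by $C(\|p_i\|+h\|d_i\|)\le C\delta$. By the second variational equation, their second derivatives in $\beta$ are bounded by

$$
Ch\big[(1+\|u_i\|+\|d_i\|)\delta^2+\|d_i\|\delta\big].
$$

The sum of these bounds over $i$ is at most $C\delta^2\le C\delta$. The linearized gaps after the step equal $(1-\alpha)g_i$, so Taylor's formula gives

$$
\gamma'\le(1-\alpha)\gamma+C\alpha^2\delta . \tag{14}
$$

*Step 3: choice of weights.* Square (13) and (14) using $((1-\alpha)a+\alpha b)^2\le(1-\alpha)a^2+\alpha b^2$. Together with (12), this gives a constant $C_1\ge1$, independent of $\rho,\theta,\alpha$, such that

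$$
\frac{W'-W}{\alpha}\le-\Big(\tfrac12-C_1(\alpha+\rho\alpha^2+\theta)\Big)\delta^2-(\rho-C_1)\gamma^2-\theta\|r_0\|^2 .
$$

Take $\rho=2C_1$, and then $\theta,\alpha_0$ with $C_1(\alpha_0+\rho\alpha_0^2+\theta)\le\frac14$. The right-hand side is at most $-\delta^2/4-e^2/2$. Since $E^2\le C\delta^2+e^2/\theta$, (7) follows. The Lipschitz property of $e$ follows from (4) and the fact that $\gamma$ is 1-Lipschitz in $x$. ∎

## 3. System-Optimizer Dynamics

We couple the two systems in the same way as Zanelli et al. (2019).

**Definition 9 (System-Optimizer Dynamics).** The closed loop is

$$
x_+=\psi(T;x,u_0),\qquad z_+=\varphi(x_+,z). \tag{15}
$$

The iterate is not shifted, and no terminal controller is appended. We must therefore bound the change of $J$ when $x$ moves while $\mathbf u$ stays fixed. The relevant quantity is

$$
l(x,u_0)+\nabla_xJ(x,\mathbf u)^\top\phi(x,u_0)=H(y(0),u_0).
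$$

### 3.1 Perturbed Conservation of the Hamiltonian

Completing the square shows that $v(y)$ minimizes $H(y,\cdot)$ over $U$, with value

$$
H^*(y)=q(s)+\lambda^\top\phi_0(s)-\tfrac12\|w(y)\|^2+\tfrac12\operatorname{dist}(w(y),U)^2 .
$$

The gradient of $\frac12\operatorname{dist}(\cdot,U)^2$ at $w$ is $w-\Pi(w)$. Hence $H^*$ is $C^1$, and $\nabla H^*(y)$ equals $\nabla_yH(y,u)$ at $u=v(y)$. Consequently,

$$
\nabla H^*(y)^\top F(y,v(y))=0 . \tag{16}
$$

Along (2), we also have $H^*(y(T_f))=\Lambda(s(T_f))$.

**Lemma 10.** Let Assumptions 1 and 4 hold. For any $N$ and any $\mathbf u\in U^N$ with $J(x,\mathbf u)\le\bar V$, put $\Delta:=\|\mathbf u-v\|_2$. Then

$$
H^*(y(0))\le-c\nu^2+C\Delta^2 .
$$

*Proof. Step 1: drift.* Since $0\in U$, we have $\|v\|\le\|w\|\le C\|y\|$. By (3), it follows that $\|\nabla H^*(y)\|=\|F(y,v)\|\le C\|y\|$. Using (16),

$$
\Big|\frac{d}{dt}H^*(y)\Big|=\big|\nabla H^*(y)^\top\big(F(y,u)-F(y,v)\big)\big|\le C\nu\|u(t)-v(t)\| .
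$$

Integration gives

$$
H^*(y(0))\le\Lambda(s(T_f))+C\nu\Delta . \tag{17}
$$

*Step 2: the terminal state controls the whole trajectory.* We have $\|\dot y\|\le C\|y\|+C\|u-v\|$ and $\|y(T_f)\|\le C\|s(T_f)\|$. Gronwall's inequality, applied backward, yields $\|y\|_\infty\le C(\|s(T_f)\|+\Delta)$. Since $\|x\|\le\|y\|_\infty$ and $\|\mathbf u\|_2\le\Delta+C\|y\|_\infty$, we obtain

$$
\|s(T_f)\|^2\ge c\nu^2-\Delta^2 . \tag{18}
$$

*Step 3: the terminal value.* We claim that

$$
\Lambda(s(T_f))\le-\tfrac\varepsilon2\|s(T_f)\|^2+C\Delta^2 . \tag{19}
$$

Otherwise there is a sequence of pairs $(x^k,\mathbf u^k)$ with cost at most $\bar V$, possibly on different grids, whose end points $\xi^k$ satisfy

$$
\Lambda(\xi^k)+\tfrac\varepsilon2\|\xi^k\|^2>k\Delta_k^2 . \tag{20}
$$

The left-hand side is bounded, so $\Delta_k\to0$. By (5) and the Arzelà–Ascoli theorem, a subsequence of the trajectories $y^k$ converges uniformly to some $y$. Along it, $\mathbf u^k\to v(y)$ in $L^2$. Passing to the limit in the integral form of (2) and in the cost shows that $y$ is an extremal with cost at most $\bar V$.

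Its end point $\xi$ satisfies $-\frac\varepsilon2\|\xi\|^2\le\Lambda(\xi)\le-\varepsilon\|\xi\|^2$, so $\xi=0$. However, $\Omega_{\bar V}$ contains a neighborhood of zero. Indeed, the vector field $F(y,v(y))$ is locally Lipschitz and vanishes at zero, so backward integration from $(\xi',\nabla m(\xi'))$ gives an extremal of small cost for every small $\xi'$. Thus $\xi^k\in\Omega_{\bar V}$ for large $k$ in the subsequence, and (20) contradicts Assumption 4.

The lemma follows from (17)–(19) and Young's inequality. ∎

### 3.2 Perturbed Lyapunov Decrease

**Theorem 11 (Decrease without Optimality).** Let Assumption 1 hold.

(a) Under Assumption 4, there are $h_0,a_3,\mu>0$ such that

$$
J(x_+,\mathbf u)+\ell(T;x,u_0)\le(1-Ta_3)J(x,\mathbf u)+T\mu E^2 \tag{21}
$$

for all $0<T\le h\le h_0$ and all $(x,\mathbf u)\in\mathbb R^{n_x}\times U^N$ with $J(x,\mathbf u)\le\bar V$.

(b) Conversely, if the conclusion of (a) holds at a level $\bar V$, then Assumption 4 holds at every smaller positive level, with $\varepsilon=a_3\underline m$.

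*Proof.* (a) On the $i$-th interval, $\|w(t)-w_i\|\le\sqrt h\,\|\dot w\|_{L^2(t_i,t_{i+1})}$. By (5) and nonexpansiveness of $\Pi$,

$$
\Delta\le\|\mathbf r\|_2+Ch\nu,\qquad
\Delta_0:=\|u_0-v(0)\|\le\|r_0\|+C\sqrt h\,\nu .
$$

Since $H$ is quadratic in $u$,

$$
H(y(0),u_0)-H^*(y(0))=(v(0)-w(0))^\top(u_0-v(0))+\tfrac12\Delta_0^2\le C\nu\Delta_0+\tfrac12\Delta_0^2 .
$$

Lemma 10 and Young's inequality now give

$$
H(y(0),u_0)\le-(c-Ch)\nu^2+CE^2 . \tag{22}
$$

For $t\le T\le h$, the system follows the predicted trajectory $s(t)$. Since $\|u_0\|\le\|r_0\|+\|w_0\|\le E+C\nu$, (3) gives

$$
\|s(t)-x\|\le CT(\nu+E). \tag{23}
$$

Put $\hat y(t):=(s(t),\nabla_xJ(s(t),\mathbf u))$. By the chain rule,

$$
J(x_+,\mathbf u)-J(x,\mathbf u)+\ell(T;x,u_0)=\int_0^TH(\hat y(t),u_0)\,dt .
$$

By (4), (5) and (23), $\|\hat y(t)\|\le C\nu$ and $\|\hat y(t)-y(0)\|\le CT(\nu+E)$. On the segment joining these two points, $\|\nabla_yH(\cdot,u_0)\|\le C(\nu+E)$. The integrand therefore differs from $H(y(0),u_0)$ by at most $Ch(\nu+E)^2$, and so it satisfies a bound of the form (22). Choosing $h_0$ small and using $J\le a_2\nu^2$ proves (21).

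(b) Take an extremal $y$ with cost $J^\circ<\bar V$, and set $x=s(0)$ and $u_i=v(t_i)$. As $N\to\infty$, we have $\mathbf u\to v$ uniformly. By (4), $E\to0$ and $J\to J^\circ$. Subtract $J$ in (21), divide by $T$, and let first $T\to0$ and then $N\to\infty$. This gives $H^*(y(0))\le-a_3J^\circ$. By (16), $H^*$ is constant along $y$, so

$$
\Lambda(s(T_f))\le-a_3J^\circ\le-a_3\underline m\|s(T_f)\|^2 .\qquad∎
$$

At a stationary point of any type, the last term of (21) vanishes. We can now derive the inequalities that Zanelli et al. (2019) assume.

**Corollary 12 (Arbitrary Branches).** Let Assumptions 1 and 4 hold and let $h\le h_0$. Let $\bar{\mathbf u}(x)$ be a locally Lipschitz selection of stationary points on an open set $X$. Put $V(x):=J(x,\bar{\mathbf u}(x))$ and $X_{\bar V}:=\{x\in X:V(x)\le\bar V\}$. For each compact $\mathcal K\subseteq X_{\bar V}$, there are $T_0,\mu'>0$ such that

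$$
V(\psi(T;x,u))\le\big(1-\tfrac12Ta_3\big)V(x)+T\mu'\|u-\bar u_0(x)\|^2 \tag{24}
$$

for $x\in\mathcal K$, $T\le T_0$ and $\|u-\bar u_0(x)\|\le1$. If $X_{\bar V}$ is itself compact and nonempty, then it contains zero, $\bar{\mathbf u}(0)=0$, and $a_1\|x\|^2\le V(x)\le a_2'\|x\|^2$ on $X_{\bar V}$ for some $a_2'>0$.

*Proof.* Here constants may depend on $N$, the branch and $\mathcal K$. Let $x'=\psi(T;x,u)$ and $b=\|u-\bar u_0(x)\|$. For small $T_0\le h$, the point $x'$ lies in a fixed compact neighborhood of $\mathcal K$ in $X$, on which $\bar{\mathbf u}$ is Lipschitz. Stationarity at $x'$ gives

$$
\langle\nabla_{\mathbf u}J(x',\bar{\mathbf u}(x')),\,\bar{\mathbf u}(x)-\bar{\mathbf u}(x')\rangle\ge0 .
$$

Since $\nabla J$ is Lipschitz, it follows that $V(x')\le J(x',\bar{\mathbf u}(x))+C\|x'-x\|^2$. Moreover, $\|x'-x\|\le CT(\nu+b)$ and $\|x'-\psi(T;x,\bar u_0(x))\|\le CTb$. Applying (21) with $E=0$ gives

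$$
V(x')\le(1-Ta_3)V(x)+CTb(\nu+b)+CT^2(\nu+b)^2 .
$$

Young's inequality and (5) yield (24) for small $T_0$.

If $X_{\bar V}$ is compact, take $\mathcal K=X_{\bar V}$ and iterate (24) with $b=0$. Then $V(x_k)\to0$, so $(x_k,\bar{\mathbf u}(x_k))\to0$ by (5). Hence $0\in X_{\bar V}$ and $\bar{\mathbf u}(0)=0$. Lipschitz continuity gives $\nu\le C\|x\|$, and (5) gives the quadratic bounds. ∎

## 4. Exponential Stability Result

A branch may end in a fold or split in a bifurcation, and tracking estimates then break down. Inequality (21) remains valid because it does not refer to a solution.

**Theorem 13 (Exponential Decrease).** Let Assumptions 1 and 4 hold. There is $\tau>0$ with the following property. For every $h\le h_0$, every optimizer satisfying Assumption 6, and every

$$
0<T\le\min\{h,\ \tau\sigma/L^2\},
$$

the set $\Sigma:=\{(x,z):W(x,z)\le\bar V\}$ is positively invariant under (15), and on $\Sigma$

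$$
W(x_+,z_+)+\ell(T;x,u_0)\le\big(1-\tfrac12Ta_3\big)W(x,z). \tag{25}
$$

In particular, a closed-loop trajectory with initial merit $W_0\le\bar V$ satisfies, at the $k$-th sample,

$$
\|x_k\|+\|\mathbf u_k\|_2\le\sqrt{W_0/a_1}\,\exp(-a_3kT/4),
$$

and its infinite-horizon cost is at most $W_0$.

*Proof.* Let $(x,z)\in\Sigma$, $\tau\le1$ and $D^2:=E^2+e^2$. A prime marks values at the intermediate point $(x_+,z)$. Since $W\ge0$, (7) implies $\sigma D^2\le\bar V$. By (5) and (23),

$$
\|x_+-x\|\le CT(\sqrt J+D)\le C\tau ,
$$

which is at most one for small $\tau$. The Lipschitz property of $e$ and Young's inequality give

$$
e'^2\le e^2+\tfrac14a_3TJ+CL^2TD^2+CL^2T^2J .
$$

Adding (21) and using $L^2T\le\tau\sigma\le\tau$, we obtain

$$
W'+\ell(T;x,u_0)\le W-\big(\tfrac34a_3-C\tau\big)TJ+C\tau\sigma D^2 . \tag{26}
$$

For small $\tau$, this shows that $W'\le2\bar V$. Hence (7) applies at $(x_+,z)$ and gives $W(x_+,z_+)\le W'-\sigma D'^2$.

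Next, $|D'-D|\le CL\|x_+-x\|$, so that

$$
D'^2\ge\tfrac12D^2-CL^2T^2(J+D^2)\ge\tfrac12D^2-C\tau T(J+D^2).
$$

Combining these estimates with (26) yields

$$
W(x_+,z_+)+\ell(T;x,u_0)\le W-\big(\tfrac34a_3-C\tau\big)TJ-\big(\tfrac12-C\tau\big)\sigma D^2 .
$$

Choose $\tau$ so that the two brackets are at least $a_3/2$ and $1/4$, and so that $2a_3\tau\le1$. Then $\sigma D^2/4\ge\frac12a_3Te^2$, which proves (25). Invariance follows. The remaining claims follow by iterating and summing (25), together with (5). ∎

The guaranteed decay rate does not depend on the optimizer, whose constants only restrict the sampling time. For the damped RTI, this restriction is automatically met on fine grids.

**Corollary 14 (Stability of the Damped RTI).** Let Assumptions 1 and 4 hold, and fix $\bar Q$ and $\alpha\in(0,\alpha_0]$ as in Proposition 8. There is $h_1>0$ such that, for all $0<T\le h\le h_1$, the origin $(x,\mathbf s,\mathbf u)=0$ is exponentially stable for (15) on the set

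$$
\Sigma=\big\{J(x,\mathbf u)+\rho\gamma^2+\theta\|r_0\|^2\le\bar V\big\}.
$$

*Proof.* Since $\sigma$ and $L$ do not depend on $N$, Theorem 13 applies with $h_1=\min\{h_0,\tau\sigma/L^2\}$. By (5) and (9), on $\Sigma$ we have

$$
W\ge c\big(\|x\|^2+\|\mathbf u\|_2^2+\max_i\|s_i\|^2\big).
$$

For fixed $N$, the set $\Sigma$ is therefore bounded, and it is a neighborhood of the origin relative to $\mathbf u\in U^N$. The gaps and $r_0$ are locally Lipschitz and vanish at the origin. Together with (5), this gives a quadratic upper bound on $W$ in $\Sigma$. The claim follows from (25). ∎

## 5. Illustrative Examples

### 5.1 A Problem with Saddles and Multiple Minimizers

Let $\dot x=u\in\mathbb R^2$, $T_f=1$, and

$$
q(x)=\tfrac12\|x\|^2+\tfrac32x_1^2\exp(-x_2^2),\qquad m(x)=\tfrac32\|x\|^2 .
$$

Then $\Lambda(x)=q(x)-\frac92\|x\|^2\le-\frac52\|x\|^2$, so Assumption 4 holds for every $\bar V$.

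For $x=(\xi,0)$, restrict the input to have zero second component. The resulting problem is strictly convex and quadratic. By the symmetry $x_2\mapsto-x_2$, its solution is stationary for $P(x)$. Write its first state as $\xi\hat s(t)$. Comparison with the zero input gives $|\hat s(t)-1|\le\sqrt{7t}$ on every grid. The second derivative of $J$ in the direction of the constant input $(0,1)$ is

$$
\tfrac{13}3-3\xi^2\int_0^1t^2\hat s(t)^2\,dt ,
$$

which is negative for large $|\xi|$, uniformly in $N$.

The only symmetric stationary point is then a saddle, and the global minimizers come in distinct mirror pairs. Thus the regularity assumption of Zanelli et al. (2019) fails on large sublevel sets, while Corollary 14 applies at every level.

### 5.2 Faster Sampling Can Destabilize

The bound on $h$ cannot be chosen from the system and the stage cost alone.

**Proposition 15.** Consider the chain of six integrators with $U=\mathbb R$, $l=\frac12\|x\|^2+\frac12u^2$ and $N=6$. For every $h>0$, there is a quadratic terminal cost, satisfying Assumptions 1 and 4 at every level, for which the exact solution of $P(x)$ is exponentially stabilizing when $T=h$ and gives an unstable closed loop for all sufficiently small $T>0$.

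*Proof.* Write the system as $\dot x=Ax+Bu$. Let $m_0$ be its infinite-horizon optimal cost, and let $m=\beta m_0$ with $\beta>1$. Remark 5 applies at every level, and the exact feedback is linear, $u_0=K_\beta x$.

The sampled system is controllable, so exactly one sequence of six inputs steers $x$ to zero. Denote its first entry by $K_\infty x$. The cost of this sequence bounds the optimal cost for all $\beta$. Hence the optimal end point tends to zero as $\beta\to\infty$, and $K_\beta\to K_\infty$. By uniqueness, the tail of the sequence with a zero appended is the corresponding sequence for the next state. For $T=h$, the closed-loop matrix of $K_\infty$ is therefore nilpotent.

To compute $K_\infty$, rescale time so that $h=1$. Along the steering trajectory, the first state $\chi(t)$ is a $C^5$ spline of degree six with knots $1,\dots,6$, and it vanishes for $t\ge6$. On $[0,1]$ it is thus a linear combination of the functions $(j-t)^6$, $j=1,\dots,6$. Put $\Psi(t)=\prod_{j=1}^6(t+j)$. By Taylor's formula, the functional

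$$
\chi\longmapsto\sum_{k=0}^6\Psi^{(k)}(0)\,\chi^{(6-k)}(0)
$$

maps $(j-t)^6$ to $6!\,\Psi(-j)=0$. It therefore vanishes on $\chi$, and this determines $u_0=\chi^{(6)}(0)$ in terms of $x$. The characteristic polynomial of $A+BK_\infty$ is consequently proportional to

$$
720\zeta^6+1764\zeta^5+3248\zeta^4+4410\zeta^3+4200\zeta^2+2520\zeta+720 .
$$

The first column of its Routh table begins with $720,\ 1764,\ 1448,\ 546.46\ldots,\ -1181.7\ldots$, so there is a root with positive real part.

Fix $\beta$ so large that $K_\beta$ is stabilizing for $T=h$ and $A+BK_\beta$ still has an eigenvalue with positive real part. The closed-loop matrix for sampling time $T$ is $\mathbb I+T(A+BK_\beta)+O(T^2)$. Its spectral radius exceeds one for all small $T>0$. ∎

### 5.3 A System That Is Not Input-Affine

Let $\dot x=\sin u$, $U=\mathbb R$, $l=\frac12u^2$ and $m=\frac12x^2$. On any bounded set of states, choose $k\in(0,1]$ with $k|x|\le\pi/2$. The input $u=-kx$ shows that $\Lambda(x)\le-(2k/\pi-k^2/2)x^2$, so the terminal decrease condition holds at every level. The cost is

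$$
J(x,\mathbf u)=\tfrac12\|\mathbf u\|_2^2+\tfrac12\Big(x+h\sum_i\sin u_i\Big)^2 .
$$

At $x=\pi$ and $u_0=\dots=u_{N-1}=\pi$, its gradient in $\mathbf u$ vanishes. Its Hessian form there is $\|\mathbf d\|_2^2+(h\sum_id_i)^2$, so the point is a strict local minimizer. Gradient and SQP steps leave it unchanged, and $\sin\pi=0$. It is therefore a nonzero equilibrium of (15) for every grid and every sampling time. The argument of Section 3 fails here because a stationary input no longer minimizes the Hamiltonian.

## 6. Conclusions and Outlook

For input-affine systems with quadratic input cost, a terminal decrease condition and a fine grid give a Lyapunov inequality at all stationary points of a sublevel set. Away from these points, the inequality has an error that is quadratic in the residual, and one descent step per sample compensates for it when sampling is fast enough. This yields exponential stability of a damped, unshifted RTI without any regularity of the solution set.

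The analysis assumes exact integration and does not cover state constraints or terminal constraints. Its constants come from Gronwall estimates and a compactness argument, and they may deteriorate with the horizon and the level $\bar V$. Computable grid bounds, and a line search that permits full SQP steps near regular solutions, remain to be developed.
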